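\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\sign}{sign}

\title{Sharpness Sets the Sample Complexity of Robust Generalization\\ against Finite-Order Photon-Limited Corruptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When each image suffers a Poisson number of elementary corruptions, a training set needs about $S!$ examples before it contains one of severity $S$. Worst-case sharpness minimization (SharpDRO) was proposed for this setting without a generalization guarantee. We determine how much flatness is needed to generalize to all severities up to $S$, including those that never occur in training. We assume normalized inputs, a bounded loss, a first layer of norm at most one, and an unknown corruption under which moments of degree $j$ obey stable linear recurrences of length at most $D(j)$. The class $D(j)=j+2$ contains random gain, additive noise and shot noise. Over this class, competing at constant accuracy with the best model that is flat at radius $\rho$ and has first-layer rank $r$ takes $S^{\Theta(r/\rho)}$ samples, when $S$ is large, $\rho$ is small and $r/\rho\le S/\log S$. The critical radius for $n$ samples is therefore of order $r\log S/\log n$. For Gaussian perturbations of scale $\sigma$, the answer in the corresponding range is $S^{\Theta(1/\sigma^2)}$, with no restriction on the rank. The upper bounds do not depend on the input dimension or on the layers after the first. Flatness is also necessary model by model: if the severity-$S$ risk of a fixed model can be estimated uniformly over the class from polynomially many samples, its loss is uniformly close to a low-degree polynomial. Finally, we bound from both sides the number of unannotated batches of known exposure that can replace severity annotations. The results concern sample size, not running time.
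\end{abstract}

\section{Introduction}

The corruptions that do the most damage to a vision model are often those it has seen least. Huang et al.~\cite{huang} model this with \emph{photon-limited corruptions}. An elementary corruption, called a photon, is applied to an image $s$ times, and the severity $s$ is Poisson with mean one. If $P_s$ is the data distribution at severity $s$, the goal is to solve
\begin{equation}\label{eq:dro}
\min_{\theta\in\Theta}\ \max_{0\le s\le S}\ \E_{(x,y)\sim P_s}\,\cL(\theta;x,y).
\end{equation}
They observe that distributionally robust optimization (DRO) generalizes poorly on the scarce severe data. Their method, SharpDRO, also penalizes the sharpness of the loss on the worst-case distribution, and this improves test accuracy. Their theorem concerns convergence to a stationary point. It leaves open whether flatness yields robust generalization, how large the perturbation radius must be, and whether severity annotations are needed.

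The Poisson tail makes these questions difficult. Severity $S$ has probability $1/(e\,S!)$, so $n$ examples reach only severity about $\log n/\log\log n$. Beyond that point there is no data to reweight, and a bound that decays with the size of the worst group says nothing.

We use the fact that every severity is produced by the \emph{same} photon. For many corruptions, each moment of $P_s$ obeys a short linear recurrence in $s$. Low-degree moments can then be forecast from mild severities, at a cost polynomial in $S$ whose exponent grows with the degree. Up to its sharpness, the risk of a model depends only on low-degree moments, and a larger perturbation radius requires fewer of them. So the radius determines the exponent of the sample complexity, and we show that no learner can avoid this dependence.

Under the normalizations of Section~\ref{sec:method}, and for corruptions with recurrence lengths $D(j)$, we make three contributions.
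\begin{itemize}
\item \textbf{Flatness suffices.} Risk plus sharpness, evaluated on forecast distributions, bounds the true risk at every severity up to $S$. At constant accuracy this takes $S^{O(D(k))}$ samples. Here $k\asymp r/\rho$ for perturbations of radius $\rho$ and first-layer rank $r$, and $k\asymp\sigma^{-2}$ for Gaussian perturbations and any rank. There is no other capacity term (Theorem~\ref{thm:upper}).

\item \textbf{Flatness is necessary.} For large $S$ and small radii, every learner needs $S^{\Omega(\min\{D(k),\,S/\log S\})}$ samples on some corruption in the class, with $k$ of the same order (Theorem~\ref{thm:lower}). A converse also holds for each individual model (Theorem~\ref{thm:each}). For $D(j)=j+2$ and $S^{Cr}\le n\le e^{cS}$, these results identify the critical radius
\begin{equation}\label{eq:radius}
\rho^*\asymp\frac{r\log S}{\log n}.
\end{equation}

\item \textbf{Exposures can replace annotations.} If $D(k)\le S$, the guarantee can be obtained from $2D(k)$ unannotated batches with prescribed Poisson means. With too few distinct means in $[0,1]$, even infinite data does not suffice (Theorems~\ref{thm:agnostic} and~\ref{thm:lower}).
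\end{itemize}

Section~\ref{sec:background} reviews earlier guarantees. Section~\ref{sec:method} gives the setting, the method and the upper bounds. Section~\ref{sec:optimality} gives the lower bounds, and Section~\ref{sec:conclusion} concludes. All proofs are in the supplementary material.

\section{Robust Generalization Guarantees}\label{sec:background}

Three lines of work are closest to ours.

\textbf{Worst-group sharpness.} GroupDRO~\cite{sagawa} minimizes the largest empirical group risk, and SharpDRO~\cite{huang} combines it with sharpness-aware minimization~\cite{foret}. Qin et al.~\cite{qin} give a PAC-Bayes guarantee for an objective of this kind. For a group with $n_s$ examples, its complexity term has order $\sqrt{(\|\theta\|^2/\sigma^2+\log n_s)/n_s}$. Under Poisson severities, such a bound becomes informative only when $n\gtrsim S!$.

\textbf{Sharpness under distribution shift.} Cha et al.~\cite{cha} and Zou et al.~\cite{zou} bound the risk on a target domain using flatness and a distance between the source and the target. That distance need not shrink as the training set grows.

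\textbf{Extrapolating the shift.} Risk extrapolation~\cite{krueger} uses affine combinations of training risks. Shen et al.~\cite{shen} prove robustness to stronger noise interventions in linear structural models. Robey et al.~\cite{robey} train against learned corruption models and report empirical gains on unseen shifts. Forecasting distributions from unpaired snapshots is also studied outside robust learning~\cite{berlinghieri,ma}.

\medskip\noindent\textbf{Discussion:} To our knowledge, no earlier result relates the sharpness radius to the minimax cost of reaching unobserved severities. Several of our tools are classical. Closed moment recursions underlie the theory of polynomial processes~\cite{cuchiero}, and prediction by a fitted recurrence goes back to Prony. The comparison of Gaussian-smoothed laws through moments follows Wu and Yang~\cite{wu}. Our other smoothing kernel is of Jackson type, and the scale $r/k$ for approximation by polynomials of degree $k$ in dimension $r$ appears in~\cite{newman}. Lower bounds by moment matching and duality come from~\cite{lepski,cai}. The correspondence between weight perturbations and feature perturbations is used in~\cite{petzka}.

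\section{Methodology}\label{sec:method}

Inputs lie in a Borel set $\cX\subseteq\R^p$ and labels in a finite set $\cY$. A photon is a Markov kernel $K$ on $\cX$ whose iterates have finite moments. We write $Kq(x)=\E[q(x')\mid x]$. Applying $s$ independent photons to a clean example from $P_0$, and keeping its label, gives $P_s$. Both $P_0$ and $K$ are unknown, and no image is observed at two severities. Throughout, $S\ge2$, and $c,C,S_0$ denote positive absolute constants.

\begin{definition}[Order]\label{def:order}
Let $D$ be a nondecreasing integer function with $D(j)\ge j+2$. The kernel $K$ has \emph{order $D$} if, for each monomial $q$ of degree $j\ge1$, there is a monic polynomial $\chi$ of degree at most $D(j)$, with all roots in the closed unit disc, such that $\chi(K)q=0$ on $\cX$. Monomials are taken in a known orthonormal basis of $\mathbb C^p$, such as the pixel or Fourier basis. We call $D(j)=j+2$ \emph{linear order}.
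\end{definition}

On a bounded $\cX$, this says that $q,Kq,K^2q,\dots$ span at most $D(j)$ dimensions. The root condition is then automatic, because $K$ does not increase the supremum norm. The learner knows $D$ but not the recurrences. Here are three examples.
\begin{enumerate}
\item \emph{Gain, additive noise and shot noise.} Let $x'=ax+u$, where $(a,u)$ is independent of $x$, $|a|\le1$, and $u$ has all moments. For each polynomial $q$ of degree $j$, the polynomial $Kq-\mu_jq$ has lower degree, where $\mu_j=\E a^j$. Thus $\prod_{i=0}^j(K-\mu_i)q=0$, and $K$ has linear order. The same argument covers shot noise $x_i'=\mathrm{Poisson}(\alpha x_i)/\alpha$, with $\mu_j=1$. It also covers mixtures and compositions of these kernels on a common domain.

\item \emph{Overlays and blur.} Let $x'=a\odot x+u$ with a random vector of gains $|a_i|\le1$. Then $K$ is triangular on the divisors of a monomial, so it has order $2^j+1$. In the Fourier basis this covers random circular blur with additive noise.

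\item \emph{Blockwise maps.} Suppose the image consists of blocks with at most $B\ge2$ possible values each, and a random map is applied to each block. Functions of any given $j$ blocks form an invariant space, so $K$ has order $B^j+1$. This covers clipping and blockwise compression, although the resulting exponents are very large.
\end{enumerate}
For an integer $k\ge1$, we normalize the inputs by requiring
\begin{equation}\label{eq:moment}
\E_{P_s}\|x\|^{2k}\le1\qquad(0\le s\le S).
\end{equation}
This holds for every $k$ when $\cX$ lies in the Euclidean unit ball.

\subsection{Sharpness for Robust Generalization}

A \emph{model} $\theta=(W,b,h)$ has loss
\[
\cL(\theta;x,y)=h(Wx+b,y)\in[0,1],\qquad \|W\|_{\rm op}\le1 .
\]
The head $h$ is any Borel function. It represents all later layers together with the loss, which may be the 0--1 loss. The \emph{rank} of the model is the rank of $W$. We use the per-example sharpness of~\cite{huang}, with the perturbation restricted to the first-layer bias:
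\[
\cR^\rho(\theta;x,y)=\sup_{\|u\|\le\rho}h(Wx+b+u,y)-h(Wx+b,y).
\]
With $G$ a standard Gaussian vector, put
\[
L_s^\rho(\theta)=\E_{P_s}[\cL+\cR^\rho],\qquad L_s=L_s^0,\qquad
A_s^\sigma(\theta)=\E_{P_s}\E_G\,h(Wx+b+\sigma G,y).
\]
Thus $L_s^\rho$ is risk plus worst-case sharpness. The quantity $A_s^\sigma$ is risk plus average sharpness, and it is also the risk of the network run with a noisy bias. Perturbing all the weights can only increase $\cR^\rho$, so our upper bounds on $L_s$ remain true with that larger sharpness on the right-hand side.

\subsection{Worst-Case Data Forecasting}

For a distribution $Q$ on $\R^p\times\cY$, let
\[
\Phi(x,y)=e_y\otimes(1,x,x^{\otimes2},\dots,x^{\otimes k}),\qquad M(Q)=\E_Q\Phi,
\]
where $e_y$ is the indicator vector of the label. Tensors carry the Hilbert--Schmidt norm. Put $d=D(k)$ and $N=2d$.

Call a complex sequence $(m_s)_{s\ge0}$ \emph{$d$-recurrent} if it satisfies a linear recurrence whose monic characteristic polynomial has degree $d$ and all roots in the closed unit disc. Let $\mathcal S_d$ be the set of $d$-recurrent sequences whose first $d$ terms have modulus at most one. We fit one such sequence to each coordinate of $M(P_s)$, in the basis of Definition~\ref{def:order}.

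\subsubsection{Distribution-Aware Robust Generalization}

Here we observe $n$ independent triples $(s_i,x_i,y_i)$. The severity has law $\pi_s=1/(e\,s!)$, and $(x_i,y_i)\sim P_{s_i}$. Let
\[
\widehat M_s=\frac1{n\pi_s}\sum_{i:\,s_i=s}\Phi(x_i,y_i).
\]
If $S<N$, set $\widetilde M_s=\widehat M_s$. Otherwise, for each coordinate $\widehat m_s$ of $\widehat M_s$, solve
\begin{equation}\label{eq:fit}
\min_{m\in\mathcal S_d}\ \sum_{s<N}|m_s-\widehat m_s|^2,
\end{equation}
and collect the solutions into vectors $\widetilde M_0,\dots,\widetilde M_S$.

\subsubsection{Distribution-Agnostic Robust Generalization}

Here severities are hidden. A \emph{batch of exposure $\lambda$} is an i.i.d.\ sample from
\[
P^{(\lambda)}=\sum_{s\ge0}\pi_s(\lambda)P_s,\qquad \pi_s(\lambda)=e^{-\lambda}\lambda^s/s!.
\]
The agnostic setting of~\cite{huang} has one batch, of exposure one. We show below that one batch cannot suffice in general, so we use $N$ batches with exposures $1/N,2/N,\dots,1$. For each coordinate of $\Phi$, with batch means $\widehat g_1,\dots,\widehat g_N$, solve
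\begin{equation}\label{eq:fit2}
\min_{m\in\mathcal S_d}\ \sum_{i=1}^N\Big|\sum_{s\ge0}\pi_s(i/N)\,m_s-\widehat g_i\Big|^2 .
\end{equation}
Again we collect the solutions into $\widetilde M_0,\dots,\widetilde M_S$.

\subsection{Sharpness Minimization on the Forecast}

Algorithm~\ref{alg} turns the forecast moments into distributions $\widehat P_s$. We write $\widehat L_s^\rho$ and $\widehat A_s^\sigma$ for the objectives evaluated under $\widehat P_s$.

\begin{algorithm}[ht]
\caption{Worst-case sharpness minimization on forecast distributions}\label{alg}
\begin{algorithmic}[1]
\State Compute $\widetilde M_0,\dots,\widetilde M_S$ by the distribution-aware or distribution-agnostic procedure.
\For{$s=0,\dots,S$}
\State Let $\widehat P_s$ minimize $\|M(Q)-\widetilde M_s\|$ over distributions $Q$ with $\E_Q\|x\|^{2k}\le1$.
\EndFor
\State Return $\widehat\theta\in\Theta$ minimizing $\max_{s\le S}\widehat L_s^\rho$ (or $\max_{s\le S}\widehat A_s^\sigma$) to within $\delta$.
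\end{algorithmic}
\end{algorithm}

\noindent\textbf{Generalization Analysis:} The forecasts do not depend on the model class, and one event covers all models.

\begin{theorem}[Flatness suffices]\label{thm:upper}
Let $K$ have order $D$, assume~\eqref{eq:moment}, and let $\rho,\sigma,\delta\in(0,1]$. Given
\[
n\ge|\cY|\,S^{C D(k)}
\]
annotated examples, the following hold with probability at least $1-e^{-k}$.
\begin{enumerate}
\item[(a)] If $k\ge120\,(r+\lceil\log(5/\delta)\rceil)/\rho$, then for every $s\le S$ and every model of rank at most $r$,
\[
L_s(\theta)\le\widehat L_s^\rho(\theta)+\delta\le L_s^{2\rho}(\theta)+2\delta .
\]
For any class $\Theta$ of such models, Algorithm~\ref{alg} therefore satisfies
\[
\max_{s\le S}L_s(\widehat\theta)\le\inf_{\theta\in\Theta}\max_{s\le S}L_s^{2\rho}(\theta)+3\delta .
\]
\item[(b)] If $k\ge21/\sigma^2+\log(3/\delta)$, then $|\widehat A_s^\sigma(\theta)-A_s^\sigma(\theta)|\le\delta$ for every $s\le S$ and every model of any rank. For any class $\Theta$, the Gaussian version of Algorithm~\ref{alg} therefore minimizes $\max_{s\le S}A_s^\sigma$ to within $3\delta$.
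\end{enumerate}
\end{theorem}

Fix $D$, the accuracy, and either $(r,\rho)$ or $\sigma$. The sample size is then polynomial in $S$. For large $S$, a sample of this size most likely contains no severity above $\log S$, yet the guarantee extends to severity $S$.

\begin{theorem}[Exposures replace annotations]\label{thm:agnostic}
Let $K$ have order $D$, assume~\eqref{eq:moment}, and suppose $D(k)\le S$. Take $N=2D(k)$ unannotated batches with exposures $i/N$, $1\le i\le N$, and suppose $\E\|x\|^{2k}\le1$ under each batch distribution. If each batch has at least $|\cY|\,S^{CD(k)}$ examples, then the conclusions of Theorem~\ref{thm:upper} hold.
\end{theorem}

\section{Optimality}\label{sec:optimality}

We now ask whether another learner could do better, whether a sharp model could be certified in some other way, and whether the difficulty occurs for simple corruptions. For $S\ge S_0$, define
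\[
J(k)=\min\Big\{D(k)-2,\ \Big\lfloor\frac{S}{1000\log S}\Big\rfloor\Big\}\ge1 .
\]

\subsection{Lower Bounds for All Learners}

\begin{theorem}\label{thm:lower}
Let $S\ge S_0$, and consider binary labels with the 0--1 loss. Take either
\begin{enumerate}
\item[(a)] $r\ge1$, $0<\rho\le1/40$, $k=\lceil r/(40\rho)\rceil$ and $p=r$; or
\item[(b)] $0<\sigma\le10^{-3}$, $k=\lceil10^{-5}\sigma^{-2}\rceil$ and $p=k$.
\end{enumerate}
Suppose the learner receives either $n\le S^{J(k)/2}/100$ annotated examples, or the exact distributions $P^{(\lambda)}$ for at most $J(k)$ prescribed exposures in $[0,1]$.

Then there are a clean distribution, two kernels $K_\pm$ of order $D$ on a finite subset of the unit ball of $\R^p$, and two models $\theta_\pm$ of rank $p$, with the following properties. Under $K_\omega$,
\[
\max_{s\le S}L_s^\rho(\theta_\omega)\le0.01\ \text{ in case (a)},\qquad
\max_{s\le S}A_s^\sigma(\theta_\omega)\le0.02\ \text{ in case (b)}.
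\]
Yet every learner, even one that outputs an arbitrary randomized classifier, has expected error at least $0.48$ at severity $S$ under one of the two kernels.
\end{theorem}

Taking $r=1$ and $\rho=1/40$ shows that a single unannotated batch can fail at a constant radius. Taking $D(1)\ge S$ shows that some restriction on the photon is needed: without one, $e^{\Omega(S)}$ annotated examples are necessary at a constant radius.

To compare the two sides, consider binary labels and kernels of linear order on subsets of the unit ball. Let $n^*(S,r,\rho)$ be the least annotated sample size for which, in every dimension and for every class $\Theta$ of rank at most $r$, some learner guarantees
\[
\max_{s\le S}L_s(\widehat\theta)\le\inf_{\theta\in\Theta}\max_{s\le S}L_s^\rho(\theta)+0.1
\]
with probability at least $0.9$ for all $P_0$ and $K$. Define $n^*_{\rm G}(S,\sigma)$ in the same way, with $A_s^\sigma$ on both sides and no rank restriction.

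\begin{corollary}[The radius sets the exponent]\label{cor}
For $S\ge S_0$, with absolute implied constants,
\begin{align*}
n^*(S,r,\rho)&=S^{\Theta(r/\rho)}&&\text{if }\rho\le1/40\text{ and }r/\rho\le S/\log S,\\
n^*_{\rm G}(S,\sigma)&=S^{\Theta(1/\sigma^2)}&&\text{if }\sigma\le10^{-3}\text{ and }\sigma^{-2}\le S/\log S .
\end{align*}
\end{corollary}

Solving for $\rho$ gives~\eqref{eq:radius}. The critical radius grows with the target severity. This agrees in direction with the parameter study of~\cite{huang}, where larger radii helped on more severe corruptions.

\subsection{A Converse for Each Model}

Sharp models can generalize within one distribution~\cite{dinh}, and the risk of any fixed model on that distribution is easy to estimate. At unseen severities, the mere ability to estimate the risk forces flatness.

\begin{theorem}[Predictable models are flat]\label{thm:each}
Let $S\ge S_0$ and $k\ge1$, and fix any model $\theta$. Suppose an estimator $T$ based on $n\le S^{J(k)/2}/100$ annotated examples satisfies $\E|T-L_S(\theta)|\le\delta$ for every clean distribution and every kernel of order $D$ on a subset of the unit ball. Then for each label $y$ there is a polynomial $q$ of degree less than $k$ with
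\[
\sup_{\|x\|\le1}|\cL(\theta;x,y)-q(x)|\le2\delta .
\]
If in addition $W$ has orthonormal rows, then
\[
\cR^\rho(\theta;x,y)\le4\delta+2k\rho\qquad\text{whenever }\|x\|\le1/2\text{ and }\rho\le1/4 .
\]
\end{theorem}

For linear order and $S\le n\le e^{cS}$, the last bound gives sharpness at most $6\delta$ at a radius of order $\delta\log S/\log n$.

\subsection{Elementary Corruptions}

The preceding bounds are minimax over all kernels of a given order, and a particular family may be easier. However, the exponent already depends on the radius for affine photons and one linear classifier.

\begin{proposition}\label{prop}
Let $0<\rho\le c$ and $S\ge\rho^{-4}$. In each case below there are a linear classifier $\theta$ with the 0--1 loss and two instances of linear order, satisfying~\eqref{eq:moment} for all $k\le S/4$, such that $\max_{s\le S}L_s^\rho(\theta)\le0.1$ in one instance and $L_S(\theta)\ge0.9$ in the other. Their annotated samples are within total variation distance $0.01$
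\begin{enumerate}
\item[(a)] for $n\le S^{c/\rho}$, where the photons are random affine maps of the plane;
\item[(b)] for $n\le S^{c/\sqrt\rho}$, where the photons are maps $x\mapsto ax+u$ of the line, with $a\in[0,1]$ and $u$ Gaussian given $a$.
\end{enumerate}
\end{proposition}

By Theorem~\ref{thm:upper}, $S^{O(1/\rho)}$ examples distinguish these two alternatives. Hence the exponent in (a) has the optimal order.

\section{Conclusion}\label{sec:conclusion}

For photon-limited corruptions of finite order, worst-case sharpness minimization on forecast distributions generalizes to severities that never occur in training. Over kernels of linear order, and in the ranges of Corollary~\ref{cor}, the sharpness radius determines the exponent of the minimax sample complexity up to a constant factor.

The guarantee applies to Algorithm~\ref{alg}. It does not certify the original SharpDRO updates, which evaluate sharpness on observed data. Our constants are large, and we claim no efficient implementation of the fitting and minimization steps. For scalar gain with additive noise alone, the exponent for certifying a linear classifier lies between $\rho^{-1/2}$ and $\rho^{-1}$, and its exact order remains open.

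{\small
\begin{thebibliography}{99}
\bibitem{berlinghieri} R.~Berlinghieri, Y.~Shen, J.~Jiang, and T.~Broderick. Oh SnapMMD! Forecasting stochastic dynamics beyond the Schr\"odinger bridge's end. arXiv:2505.16082, 2025.
\bibitem{cai} T.~T. Cai and M.~G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics}, 2011.
\bibitem{cha} J.~Cha, S.~Chun, K.~Lee, H.-C. Cho, S.~Park, Y.~Lee, and S.~Park. SWAD: Domain generalization by seeking flat minima. In \emph{NeurIPS}, 2021.
\bibitem{cuchiero} C.~Cuchiero, M.~Keller-Ressel, and J.~Teichmann. Polynomial processes and their applications to mathematical finance. \emph{Finance and Stochastics}, 2012.
\bibitem{dinh} L.~Dinh, R.~Pascanu, S.~Bengio, and Y.~Bengio. Sharp minima can generalize for deep nets. In \emph{ICML}, 2017.
\bibitem{foret} P.~Foret, A.~Kleiner, H.~Mobahi, and B.~Neyshabur. Sharpness-aware minimization for efficiently improving generalization. In \emph{ICLR}, 2021.
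\bibitem{huang} Z.~Huang, M.~Zhu, X.~Xia, L.~Shen, J.~Yu, C.~Gong, B.~Han, B.~Du, and T.~Liu. Robust generalization against photon-limited corruptions via worst-case sharpness minimization. In \emph{CVPR}, 2023. arXiv:2303.13087.
\bibitem{krueger} D.~Krueger, E.~Caballero, J.-H. Jacobsen, A.~Zhang, J.~Binas, D.~Zhang, R.~Le~Priol, and A.~Courville. Out-of-distribution generalization via risk extrapolation (REx). In \emph{ICML}, 2021.
\bibitem{lepski} O.~Lepski, A.~Nemirovski, and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 1999.
\bibitem{ma} H.~Ma, X.~Liu, W.~Lu, Y.~Wang, W.~Lin, and Q.~Zhu. DisKO: Deep Koopman learning in distribution space from unpaired snapshots. arXiv:2609.34629, 2026.
\bibitem{newman} D.~J. Newman and H.~S. Shapiro. Jackson's theorem in higher dimensions. In \emph{On Approximation Theory}, Birkh\"auser, 1964.
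\bibitem{petzka} H.~Petzka, M.~Kamp, L.~Adilova, C.~Sminchisescu, and M.~Boley. Relative flatness and generalization. In \emph{NeurIPS}, 2021.
\bibitem{qin} Y.~Qin, X.~Shen, B.~Wang, and C.~Shui. Fair generalization in medical imaging: Controlling worst-group risk beyond the empirical sample. arXiv:2612.41704.
\bibitem{robey} A.~Robey, H.~Hassani, and G.~J. Pappas. Model-based robust deep learning: Generalizing to natural, out-of-distribution data. arXiv:2005.10247, 2020.
\bibitem{sagawa} S.~Sagawa, P.~W. Koh, T.~B. Hashimoto, and P.~Liang. Distributionally robust neural networks for group shifts. In \emph{ICLR}, 2020.
\bibitem{shen} X.~Shen, P.~B\"uhlmann, and A.~Taeb. Causality-oriented robustness: Exploiting general noise interventions. arXiv:2307.10299, 2023.
\bibitem{wu} Y.~Wu and P.~Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Annals of Statistics}, 2020.
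\bibitem{zou} Y.~Zou, K.~Kawaguchi, Y.~Liu, J.~Liu, M.-L. Lee, and W.~Hsu. Towards robust out-of-distribution generalization bounds via sharpness. In \emph{ICLR}, 2024.
\end{thebibliography}}

\appendix
\begin{center}
\rule{\linewidth}{0.7pt}\\[1mm]
{\Large\bf Supplementary Material}\\
\rule{\linewidth}{0.7pt}
\end{center}

Section~\ref{app:upper} proves the upper bounds, Section~\ref{app:lower} proves the minimax lower bounds, and Section~\ref{app:elem} treats the elementary corruptions.

\section{Generalization Analyses}\label{app:upper}

\subsection{Preliminaries}

We keep the notation $d=D(k)\ge k+2$ and $N=2d\ge6$, and write $Qf=\E_Qf$. Suprema of Borel functions over balls are universally measurable, so all risks are defined.

The minima in~\eqref{eq:fit} and~\eqref{eq:fit2} exist because $\mathcal S_d$ is parametrized by a compact set of roots and initial values. The series in~\eqref{eq:fit2} converges uniformly on this set by Lemma~\ref{lem:rec}(a). The minimum defining $\widehat P_s$ exists because its constraint set is weakly compact and $\Phi$ is uniformly integrable over it.

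We use one consequence of the Paley--Wiener--Schwartz theorem: the Fourier transform of $\sinc\|u\|=\sin\|u\|/\|u\|$ on $\R^r$ is supported in the closed unit ball.

\subsection{Useful Lemmas}

\begin{lemma}[Extrapolating a recurrence]\label{lem:rec}
Let $(v_s)$ be $N$-recurrent.
\begin{enumerate}
\item[(a)] For any $N\ge1$ and $t\ge0$, \ $|v_t|\le(1+2t)^N\max_{s<N}|v_s|$.
\item[(b)] For $N\ge6$ and $t\le S$, \ $|v_t|\le(4NS)^N\max_{1\le i\le N}\big|\sum_s\pi_s(i/N)v_s\big|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\chi(z)=\prod_{l=1}^N(z-\mu_l)$ be the characteristic polynomial.

(a) Put $v^{(0)}=v$ and $v^{(i+1)}_s=v^{(i)}_{s+1}-\mu_{i+1}v^{(i)}_s$. Then
\[
v^{(N)}=0,\qquad |v^{(i)}_{s+1}|\le|v_s^{(i)}|+|v_s^{(i+1)}|,\qquad |v_0^{(i)}|\le2^i\max_{s\le i}|v_s| .
\]
Induction on $t$ with Pascal's rule gives $|v_t|\le\sum_{i<N}\binom ti|v_0^{(i)}|$, which proves (a).

(b) For a power series $F=\sum_sF_sz^s$ with radius of convergence greater than one, define $\Lambda(F)=\sum_sF_sv_s$. This converges absolutely by (a), and the recurrence gives $\Lambda(\chi F)=0$. With $w(z)=e^{(z-1)/N}$, we have $\Lambda(w^i)=\sum_s\pi_s(i/N)v_s$.

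Let $R=1+1/S\le3/2$. The function $w$ is injective on $|z|\le R$ and $w'=w/N$. The residue theorem therefore gives
\[
z^t=\frac{w(z)}{2\pi\mathrm i\,N}\oint_{|\zeta|=R}\frac{\zeta^t\,d\zeta}{w(\zeta)-w(z)}\qquad(|z|<R).
\]
Put $w_l=w(\mu_l)$, and insert Newton's identity
\[
\frac1{\xi-w}=\sum_{i=0}^{N-1}\frac{\prod_{l\le i}(w-w_l)}{\prod_{l\le i+1}(\xi-w_l)}
+\frac1{\xi-w}\prod_{l\le N}\frac{w-w_l}{\xi-w_l}
\]
with $\xi=w(\zeta)$. Since $w(z)-w_l$ is divisible by $z-\mu_l$, we obtain
\[
z^t=\sum_{i<N}c_i\,w(z)\prod_{l\le i}(w(z)-w_l)+\chi(z)H(z),\qquad
c_i=\frac1{2\pi\mathrm i\,N}\oint\frac{\zeta^t\,d\zeta}{\prod_{l\le i+1}(w(\zeta)-w_l)},
\]
where $H$ is analytic in $|z|<R$.

On the contour, $u=(\zeta-\mu_l)/N$ satisfies $1/(NS)\le|u|\le5/12$, so $|e^u-1|\ge\frac34|u|$. Also $e^{-1/3}\le|w_l|\le1$. Hence $|w(\zeta)-w_l|\ge1/(2NS)$. Since $R^{t+1}/N\le1$, this gives $|c_i|\le(2NS)^{i+1}$.

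The polynomial $w\prod_{l\le i}(w-w_l)$ is a combination of $w,\dots,w^{i+1}$ whose coefficients have total modulus at most $2^i$. Applying $\Lambda$ and using $\sum_{i<N}2^i(2NS)^{i+1}\le(4NS)^N$ proves (b).
\end{proof}

\begin{lemma}[Accuracy of the forecast]\label{lem:forecast}
Under the hypotheses of Theorem~\ref{thm:upper} or Theorem~\ref{thm:agnostic}, with probability at least $1-e^{-k}$,
\begin{equation}\label{eq:event}
\max_{s\le S}\|M(\widehat P_s)-M(P_s)\|\le e^{-2k}/\sqrt{|\cY|}.
\end{equation}
\end{lemma}

\begin{proof}
Write $M_s=M(P_s)$. Since $P_s$ is feasible in the definition of $\widehat P_s$,
\[
\|M(\widehat P_s)-M_s\|\le2\|\widetilde M_s-M_s\| .
\]

\emph{Annotated data.} Let $\mathcal E^2=\sum_{s\le\min(S,N-1)}\|\widehat M_s-M_s\|^2$. For these $s$, the estimate $\widehat M_s$ is unbiased, $\E_{P_s}\|\Phi\|^2\le k+1$, and $s!\le S^N$. Thus
\[
\E\,\mathcal E^2\le eN(k+1)S^N/n .
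\]
If $S<N$, then $\|\widetilde M_s-M_s\|\le\mathcal E$ for all $s\le S$.

Suppose $S\ge N$. Each coordinate of $M_s$ has the form $m_s=\E_{P_0}[\mathbf 1\{y=y_0\}K^sq(x)]$ for a monomial $q$ of degree at most $k$. This sequence belongs to $\mathcal S_d$, by Definition~\ref{def:order} and~\eqref{eq:moment}. So the solution $\widetilde m$ of~\eqref{eq:fit} satisfies
\[
\sum_{s<N}|\widetilde m_s-m_s|^2\le4\sum_{s<N}|\widehat m_s-m_s|^2 .
\]
The product of the two characteristic polynomials annihilates $\widetilde m-m$, so this difference is $N$-recurrent. Apply Lemma~\ref{lem:rec}(a), square, and sum over coordinates. This gives $\|\widetilde M_s-M_s\|\le2(3S)^N\mathcal E$ for all $s\le S$.

\emph{Unannotated batches.} Let $n$ be the smallest batch size, and let $\mathcal E^2$ be the sum of the squared errors of the $N$ batch means of $\Phi$. Then $\E\,\mathcal E^2\le N(k+1)/n$. The true sequences lie in $\mathcal S_d$ because $d\le S$. The same argument with Lemma~\ref{lem:rec}(b) gives
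\[
\|\widetilde M_s-M_s\|\le2(4NS)^N\mathcal E\le2(8S^2)^N\mathcal E .
\]

In both settings the left side of~\eqref{eq:event} has expectation at most $S^{C_0d}/\sqrt n$ for an absolute constant $C_0$. Since $k\le d$ and $S\ge2$, this is at most $e^{-3k}/\sqrt{|\cY|}$ when $n\ge|\cY|S^{Cd}$ and $C$ is large enough. Markov's inequality completes the proof.
\end{proof}

For a function $F$ on $\R^p\times\cY$ that is smooth in $x$, put $a_j(F)=\sup_{x,y}\|\nabla_x^jF(x,y)\|/j!$. Call $F$ \emph{$k$-smooth} if
\[
\sum_{j<k}a_j(F)\le e^k\qquad\text{and}\qquad a_k(F)\le e^{-k}.
\]

\begin{lemma}[Moment comparison]\label{lem:taylor}
On the event~\eqref{eq:event}, $|P_sF-\widehat P_sF|\le3e^{-k}$ for every $s\le S$ and every $k$-smooth $F$.
\end{lemma}

\begin{proof}
For each label, expand $F$ at $x=0$ to degree $k-1$. The resulting polynomial equals $\langle V,\Phi(x,y)\rangle$ for some $V$ with $\|V\|\le\sqrt{|\cY|}\,e^k$. Its two expectations thus differ by at most $e^{-k}$. The remainder is at most $e^{-k}\|x\|^k$ in absolute value, and $\E\|x\|^k\le1$ under both distributions.
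\end{proof}

\begin{lemma}[Smoothing]\label{lem:smooth}
Let $f$ be universally measurable with values in $[0,1]$, and let $\|W\|_{\rm op}\le1$.
\begin{enumerate}
\item[(a)] Let $m\ge\operatorname{rank}W$ be a positive integer and $k\ge120m/\rho$. There is a random vector $U$ with $\Pr(\|U\|>\rho/2)\le e^{-m}$ such that $F(x,y)=\E f(Wx+b+U,y)$ is $k$-smooth.
\item[(b)] The function $F(x,y)=\E f(Wx+b+\sigma G,y)$ satisfies $a_j(F)\le\sigma^{-j}/\sqrt{j!}$. It is $k$-smooth if $k\ge21/\sigma^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Composition with $W$ applies $(W^\top)^{\otimes j}$ to the $j$th derivative, which does not increase its norm. It suffices to bound derivatives in $z=Wx$.

(a) If $W=0$, take $U=0$. Otherwise identify the range of $W$ with $\R^r$, where $1\le r\le m$. Let $g(u)$ be proportional to $\sinc^m(8\|u\|/\rho)$ with $\|g\|_{L^2}=1$, and let $U$ have density $g^2$. In polar coordinates,
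\[
\Pr(\|U\|>\rho/2)\le\frac{\int_4^\infty t^{r-1-2m}\,dt}{\int_0^1t^{r-1}(\sin1)^{2m}\,dt}\le(4\sin^21)^{-m}\le e^{-m}.
\]
The Fourier transform of $g$ is supported in the ball of radius $8m/\rho$. By Plancherel's theorem, $\|\nabla^ig\|_{L^2}\le(8m/\rho)^i$. The Leibniz rule and the Cauchy--Schwarz inequality give
\[
\int\|\nabla^j(g^2)\|\le\sum_i\binom ji\|\nabla^ig\|_{L^2}\|\nabla^{j-i}g\|_{L^2}\le B^j,\qquad B=16m/\rho .
\]
Hence $a_j(F)\le B^j/j!$. Since $k\ge e^2B$, we get $\sum_ja_j(F)\le e^B\le e^k$ and $a_k(F)\le(eB/k)^k\le e^{-k}$.

(b) By Gaussian integration by parts, the orthonormal Hermite coefficients of $G\mapsto f(z+b+\sigma G,y)$ are $\sigma^{|\alpha|}\partial_z^\alpha F/\sqrt{\alpha!}$. Parseval's identity yields $\sum_j\sigma^{2j}\|\nabla_z^jF\|^2/j!\le1$, which gives the bound on $a_j(F)$. If $k\ge21/\sigma^2$, then $a_k(F)\le(e/(k\sigma^2))^{k/2}\le e^{-k}$. Moreover,
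\[
\sum_j\frac{\sigma^{-j}}{\sqrt{j!}}\le\Big(\sum_j\frac{(2/\sigma^2)^j}{j!}\Big)^{1/2}\Big(\sum_j2^{-j}\Big)^{1/2}=\sqrt2\,e^{1/\sigma^2}\le e^k.\qedhere
\]
\end{proof}

\subsection{Proof of Theorems~\ref{thm:upper} and~\ref{thm:agnostic}}

Work on the event~\eqref{eq:event}, which does not depend on the model.

(a) Let $m=r+\lceil\log(5/\delta)\rceil$, so that $k\ge m$. For $\tau\ge0$, write $h^\tau(z,y)=\sup_{\|u\|\le\tau}h(z+u,y)$. Apply Lemma~\ref{lem:smooth}(a) to $f=h^{\tau+\rho/2}$. When $\|U\|\le\rho/2$, the triangle inequality gives
\[
h^\tau(z,y)\le f(z+U,y)\le h^{\tau+\rho}(z,y).
\]
Therefore
\[
h^\tau(Wx+b,y)-e^{-m}\le F(x,y)\le h^{\tau+\rho}(Wx+b,y)+e^{-m}.
\]
Since $2e^{-m}+3e^{-k}\le\delta$, Lemma~\ref{lem:taylor} implies
\[
L_s^\tau\le\widehat L_s^{\tau+\rho}+\delta\qquad\text{and}\qquad\widehat L_s^\tau\le L_s^{\tau+\rho}+\delta .
\]
Take $\tau=0$ in the first inequality and $\tau=\rho$ in the second. For every $\theta\in\Theta$, it follows that
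\[
\max_sL_s(\widehat\theta)\le\max_s\widehat L_s^\rho(\widehat\theta)+\delta\le\max_s\widehat L_s^\rho(\theta)+2\delta\le\max_sL_s^{2\rho}(\theta)+3\delta .
\]

(b) Lemmas~\ref{lem:taylor} and~\ref{lem:smooth}(b) give $|\widehat A_s^\sigma-A_s^\sigma|\le3e^{-k}\le\delta$. The statement about $\widehat\theta$ follows in the same way. \qed

\section{Lower Bound Analyses}\label{app:lower}

\subsection{Preliminaries}

We use two standard facts. The first is the two-point bound. If two observation laws are within total variation distance $\varepsilon$, and nonnegative losses satisfy $\ell_++\ell_-\ge\Delta$ for every decision, then every procedure has
\begin{equation}\label{eq:twopoint}
\E_+\ell_++\E_-\ell_-\ge\Delta(1-\varepsilon).
\end{equation}
The second is Bernstein's inequality. A real polynomial $q$ of degree at most $k$ with $|q|\le1$ on $[-1,1]$ satisfies $|q'(t)|\le k/\sqrt{1-t^2}$. Applied along chords, it gives $\|\nabla q(x)\|\le k/\sqrt{1-\|x\|^2}$ for a polynomial of degree at most $k$ bounded by one on the unit ball.

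\subsection{Construction}

Let $\nu_+,\nu_-$ be finitely supported probability measures on the unit ball that agree on all polynomials of degree less than $k$. Call the points of their supports \emph{atoms}. Put
\[
J=J(k),\qquad\gamma=5/S,\qquad\eta=500\log S/S .
\]
We take $S_0\ge10^8$ large enough that $\eta\le S^{-1/2}$. Note that $\gamma+\eta J\le1$.

For $y=\pm1$, choose \emph{clock states} $x_{y,0},\dots,x_{y,J}$ in the unit ball that depend affinely on the second index. All clock states are distinct from each other and from the atoms. Let $\cX$ consist of the atoms and the clock states. Under $P_0$, the label $y$ is uniform and $x=x_{y,J}$.

Fix $\beta:\{0,\dots,J\}\to[-1,1]$ with $\beta(0)=1$. For $\omega=\pm1$, the kernel $K_\omega$ fixes every atom. From $x_{y,i}$, it moves to $x_{y,i-1}$ with probability $\eta i$. With probability $\gamma$, it \emph{jumps} to an atom drawn from
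\[
\tfrac12\big(1+\omega y\beta(i)\big)\nu_++\tfrac12\big(1-\omega y\beta(i)\big)\nu_- .
\]
Otherwise it stays in place. This kernel depends only on $x$, since a clock state determines $(y,i)$. Let $Q_\omega$ be the law in which $y$ is uniform and $x\sim\nu_{\omega y}$.

\subsection{Useful Lemmas}

\begin{lemma}[Hiding a moment-matched pair]\label{lem:hide}
The construction has the following properties.
\begin{enumerate}
\item[(i)] Both kernels have order $D$.
\item[(ii)] The probability of ever jumping from a state with $i>0$ is at most $0.01$. Moreover, $P_S^\omega\ge0.98\,Q_\omega$.
\item[(iii)] If $\beta(i)=0$ for all $i>0$, then annotated samples of size $n$ under the two kernels are within total variation distance $nS^{-J/2}$. In this case $P_S^+-P_S^-=\kappa(Q_+-Q_-)$ for some $\kappa\ge0.98$. Both statements also hold when every example is conditioned on $y=1$.
\item[(iv)] Given at most $J$ exposures in $[0,1]$, one can choose $\beta$ so that the two kernels give the same $P^{(\lambda)}$ at each of them.
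\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $0\le l\le J$, let $V_l$ be the space of functions on $\cX$ that vanish on the atoms and, for each $y$, are polynomials in $i$ of degree at most $l$. Put $V_{-1}=\{0\}$. For $v\in V_l$,
\[
Kv(x_{y,i})=(1-\gamma)v(x_{y,i})+\eta i\,\big(v(x_{y,i-1})-v(x_{y,i})\big).
\]
Thus $K-(1-\gamma-\eta l)$ maps $V_l$ into $V_{l-1}$. Consequently $V_l$ is annihilated by a monic polynomial in $K$ of degree $l+1$ with roots in $[0,1]$.

Let $q$ be any polynomial of degree $j$. The function $(K-1)q$ vanishes on the atoms, and at $x_{y,i}$ it equals
\[
\eta i\big(q(x_{y,i-1})-q(x_{y,i})\big)+\gamma\Big(\frac{\nu_+q+\nu_-q}2-q(x_{y,i})\Big)+\gamma\,\omega y\beta(i)\,\frac{\nu_+q-\nu_-q}2 .
\]
It always belongs to $V_J$, by interpolation. If $j<k$, the last term vanishes, so it belongs to $V_{\min(j,J)}$. Hence $q$ has an admissible annihilating polynomial of degree at most $j+2\le D(j)$ when $j<k$, and at most $J+2\le D(k)\le D(j)$ when $j\ge k$.

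(ii) The probability of jumping before the clock reaches zero is at most
\[
\sum_{i=1}^J\frac{\gamma}{\gamma+\eta i}\le\frac{\gamma(1+\log J)}{\eta}\le0.01 .
\]
The probability of no jump in $S$ steps is at most $e^{-5}<0.01$. So the probability $\kappa$ of jumping from $i=0$ within $S$ steps is at least $0.98$. This event is independent of $y$, and conditionally on it the example has law $Q_\omega$.

(iii) Represent the clock by $J$ slots. Each photon marks any given slot with probability $\eta$, triggers the jump with probability $\gamma$, and otherwise does nothing. Until the jump, $i$ is the number of unmarked slots. Couple the two kernels using the same label, severity and marks. The outputs can be made equal unless every slot is marked. With a Poisson$(1)$ number of photons, the slots receive independent Poisson$(\eta)$ numbers of marks. All are marked with probability at most $\eta^J\le S^{-J/2}$, and a union bound over examples gives the first claim. The second holds because the two laws agree outside the event of probability $\kappa$ in (ii). Both arguments apply to each label separately.

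(iv) Exposure zero gives $P_0$ under both kernels. By adding exposures if necessary, we may assume that the others are $0<\lambda_1<\dots<\lambda_J\le1$. Let photons arrive as a Poisson process of rate one. The jump time has density $\gamma e^{-\gamma t}$ and is independent of the marks. At time $t$, the number of unmarked slots is Binomial$(J,e^{-\eta t})$. Given $y$, the two laws at exposure $\lambda$ therefore differ by
\[
y(\nu_+-\nu_-)\int_0^\lambda\gamma e^{-\gamma t}B(1-e^{-\eta t})\,dt,\qquad
B(v)=\sum_{i=0}^J\beta(i)\binom Ji(1-v)^iv^{J-i}.
\]
Requiring the integral to vanish at $\lambda_1,\dots,\lambda_J$ imposes $J$ linear conditions on real polynomials $B$ of degree at most $J$. Take a nonzero solution. With $\lambda_0=0$, its integral vanishes over each interval $(\lambda_{l-1},\lambda_l)$. Hence $B$ has $J$ distinct roots $v_l\in(0,\eta)\subset(0,1/2)$. Normalizing $B(1)=1$ gives
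\[
B(v)=\prod_{l=1}^J\Big(v-(1-v)\frac{v_l}{1-v_l}\Big).
\]
The corresponding $\beta(i)$ is the average of all products of $i$ of the numbers $-v_l/(1-v_l)\in[-1,0]$. Thus $\beta(0)=1$ and $|\beta|\le1$, as required.
\end{proof}

\begin{lemma}[Separated measures with equal moments]\label{lem:code}
For $p,k\ge1$, there are finitely supported probability measures $\nu_\pm$ on the ball of radius $1/2$ in $\R^p$ that agree on polynomials of degree less than $k$, and whose supports are at distance at least
\[
\Delta=\frac{p}{2e(p+k-1)} .
\]
\end{lemma}

\begin{proof}
By comparison of volumes, a maximal $\Delta$-separated subset of this ball has at least
\[
(2\Delta)^{-p}=\big(e(p+k-1)/p\big)^p>\binom{p+k-1}{p}
\]
points. The right side is the dimension of the space of polynomials of degree less than $k$. Some nonzero signed measure on the subset therefore annihilates this space. Its positive and negative parts have equal mass, and normalizing them gives $\nu_\pm$.
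\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower} and Corollary~\ref{cor}}

Take $\nu_\pm$ from Lemma~\ref{lem:code} and $x_{y,i}=y(1-i/(4J))e_1$, where $e_1$ is the first coordinate vector. Choose $\beta$ by Lemma~\ref{lem:hide}(iii) for annotated data, and by Lemma~\ref{lem:hide}(iv) for unannotated data. In either case the learner's observations under $K_+$ and $K_-$ are within total variation distance $0.01$.

Give the label $y$ to the clock states $x_{y,i}$ and to the support of $\nu_{\omega y}$. Points with different labels are at distance at least $\Delta$, because $\Delta<1/4$. Let $\theta_\omega$ have $W=I$, $b=0$, and the nearest-neighbor rule for this labeled set as its classifier. It classifies each labeled point correctly under every perturbation of norm less than $\Delta/2$. By Lemma~\ref{lem:hide}(ii), at every severity the example is one of these labeled points with probability at least $0.99$.

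In case (a), $p+k-1\le r/(20\rho)$, so $\Delta\ge10\rho/e>2\rho$. Hence $L_s^\rho(\theta_\omega)\le0.01$. In case (b), $\Delta\ge1/(4e)$ and $k\sigma^2\le2\cdot10^{-5}$. Markov's inequality gives
\[
\Pr(\sigma\|G\|\ge\Delta/2)\le64e^2k\sigma^2\le0.01,
\]
so $A_s^\sigma(\theta_\omega)\le0.02$.

The laws $Q_+$ and $Q_-$ differ by a flip of the label. The errors of any randomized classifier under them therefore sum to one. By Lemma~\ref{lem:hide}(ii), its errors under $P_S^+$ and $P_S^-$ sum to at least $0.98$. By~\eqref{eq:twopoint}, one of the learner's two expected errors is at least $0.98\cdot0.99/2>0.48$. This proves Theorem~\ref{thm:lower}.

For Corollary~\ref{cor}, the upper bounds follow from Theorem~\ref{thm:upper} with $\delta=1/30$, using radius $\rho/2$ in part (a). For the lower bounds, take $\Theta=\{\theta_+,\theta_-\}$. A successful learner would have expected error at most $0.02+0.1+0.1<0.48$ under both kernels. It therefore needs more than $S^{J(k)/2}/100\ge S^{J(k)/4}$ examples. In the stated ranges, $J(k)\ge cr/\rho$ in case (a) and $J(k)\ge c/\sigma^2$ in case (b). \qed

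\subsection{Proof of Theorem~\ref{thm:each}}

Fix a label $y_0$ and put $f=\cL(\theta;\cdot,y_0)$. Let $\nu_\pm$ be any finitely supported probability measures on the unit ball that agree on polynomials of degree less than $k$. Use the $y=1$ half of the construction with $\beta$ as in Lemma~\ref{lem:hide}(iii), and give every example the label $y_0$. The two values of $L_S(\theta)$ differ by $\kappa(\nu_+f-\nu_-f)$. By~\eqref{eq:twopoint},
\[
2\delta\ge0.98\cdot0.99\,|\nu_+f-\nu_-f|,
\]
so $|\nu_+f-\nu_-f|\le4\delta$.

Let $A$ be a finite subset of the ball. By linear programming duality, the least uniform error on $A$ in approximating $f$ by a polynomial of degree less than $k$ is $\frac12\max(\nu_+f-\nu_-f)$, where the maximum is over such pairs supported in $A$. This error is thus at most $2\delta$. Once $A$ contains a set on which these polynomials are determined by their values, the polynomials with error at most $2\delta$ on $A$ form a nonempty compact set. The finite intersection property gives one polynomial $q$ with error at most $2\delta$ on the whole ball.

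The sharpness bound is trivial if $\delta\ge1/4$. Otherwise $|q-1/2|\le1$ on the unit ball, and Bernstein's inequality gives $\|\nabla q\|\le2k$ on the ball of radius $3/4$. If $WW^\top=I$, then $h(Wx+b+u,y_0)=f(x+W^\top u)$ and $\|W^\top u\|=\|u\|$. For $\|x\|\le1/2$ and $\|u\|\le\rho\le1/4$, this value differs from $f(x)$ by at most $4\delta+2k\rho$. \qed

\section{Proof of Proposition~\ref{prop}}\label{app:elem}

All examples in this section have label $+1$, and $l$ denotes the number of matched moments. For $s\sim$ Poisson$(1)$, the moment $\E s^l$ is the $l$th Bell number, so $\E s^l\le l^l$.

\subsection{Affine Maps of the Plane}

Let $l=\lfloor1/(400\rho)\rfloor$ and $E=\{v:20\rho\le|v|\le1\}$. We first claim that every polynomial of degree at most $l$ is at uniform distance at least $0.8$ from $\sign$ on $E$. Suppose $q$ is closer. By symmetrization we may take $q$ odd. Put $B=\max_{[-1,1]}|q|$. Bernstein's inequality gives $|q(v)|\le2lB|v|\le B/10$ for $|v|\le20\rho$. Hence the maximum is attained on $E$, and $B\le1.8$. Then $q(20\rho)\le0.18$, a contradiction.

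By the Hahn--Banach theorem, there is a signed measure $\mu$ on $E$ of total variation one that annihilates these polynomials and satisfies $\int\sign\,d\mu\ge0.8$. Draw $v$ from $|\mu|$ and put $V=v\,\frac{d\mu}{d|\mu|}(v)$. Then $\E g(V)=\int g\,d\mu$ for every bounded odd $g$. So $V$ and $-V$ have the same first $l$ moments, and $\Pr(V\ge20\rho)\ge0.9$.

Let $U$ be a sum of $l$ independent uniform variables on $[-\rho/l,\rho/l]$, and put $\alpha=2^{-1/S}$. On $[0,\frac12]\times[-\frac34,\frac34]$, which lies in the unit disc, start at $(\tau,z)=(0,0)$. The photon is
\[
\tau'=\alpha\tau+(1-\alpha)/2,\qquad z'=\omega V\tau'+U,
\]
with fresh independent $V$ and $U$ at each step. It maps each polynomial of degree $j$ to a polynomial in $\tau$ alone of degree at most $j$. The iterates therefore span at most $j+2$ dimensions, so the photon has linear order. We also have $\tau_s\le s/S$ and $\tau_S=1/4$.

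Let $\theta$ predict $+1$ exactly when $z>-3\rho$. For $\omega=1$, at every severity $z\ge-\rho$ with probability at least $0.9$, so $L_s^\rho(\theta)\le0.1$. For $\omega=-1$, at severity $S$ we have $z\le-4\rho$ with probability at least $0.9$, so $L_S(\theta)\ge0.9$.

For $0\le f\le1$, the function $t\mapsto\E f(t+U)$ has an $l$th weak derivative bounded by $(l/\rho)^l$. By Taylor's theorem and the matching moments, the two laws at severity $s$ are within total variation distance
\[
2(l\tau_s/\rho)^l/l!\le2\big(es/(\rho S)\big)^l .
\]
Averaging over $s$ gives at most $2(el/(\rho S))^l\le2S^{-l/2}$ per annotated example, since $S\ge\rho^{-4}$. Summing over the examples proves (a).

\subsection{Scalar Gain and Gaussian Noise}

Put $\varepsilon=64\rho$. Chebyshev's extremal inequality states that every real polynomial of degree at most $l$ satisfies
\[
|q(0)|\le\cosh\big(2l\operatorname{artanh}\sqrt\varepsilon\big)\max_{[\varepsilon,1]}|q| .
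\]
The factor is at most $1.01$ for $l=\lfloor c_0/\sqrt\rho\rfloor$, with $c_0\le1$ a small absolute constant. By the Hahn--Banach theorem, evaluation at zero on these polynomials is represented by a signed measure $\mu_+-\mu_-$ on $[\varepsilon,1]$ of total variation at most $1.01$. Since $\|\mu_+\|-\|\mu_-\|=1$, we have $\|\mu_+\|\le1.005$. Define
\[
\nu_+=\mu_+/\|\mu_+\|,\qquad\nu_-=(\delta_0+\mu_-)/\|\mu_+\| .
\]
These probability measures have the same first $l$ moments. The first is supported on $[\varepsilon,1]$, and the second has mass at least $0.995$ at zero.

Let the clean input be $\mathcal N(0,1/S)$. With probability $1-10/S$ the gain is $a=1$. Otherwise it is $a=1-V$ with $V\sim\nu_\omega$. The photon is
\[
x'=ax+\frac1{4S}+\sqrt{\frac{1-a^2}{S}}\,G .
\]
It has linear order by the first example of Section~\ref{sec:method}. Given the gains, the input at severity $s$ is $\mathcal N(m_s,1/S)$, where
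\[
m_0=0,\qquad m_{s+1}=a_{s+1}m_s+\frac1{4S},\qquad 0\le m_s\le\frac{s}{4S}.
\]
Condition~\eqref{eq:moment} holds for $k\le S/4$, since $1/4+\sqrt{2k/S}\le1$.

Let $\theta$ predict $+1$ exactly when $x<1/4-2\rho$. The centered Gaussian part of $x$ has modulus at least $\rho$ with probability at most $1/(S\rho^2)\le\rho^2$.

Under $\nu_-$, the first $S$ gains all equal one with probability at least $0.95$. In that event $m_S=1/4$, so $L_S(\theta)\ge0.95-\rho^2\ge0.9$.

Under $\nu_+$, with probability at least $1-e^{-4}$, a gain of at most $1-\varepsilon$ acts on some $m_t$ with $S/4\le t\le3S/4$. At all later times, $m_s\le s/(4S)-\varepsilon/16$. At all earlier times, $m_s\le3/16$. In this event $m_s\le1/4-4\rho$ for every $s\le S$. Thus $\max_{s\le S}L_s^\rho(\theta)\le e^{-4}+\rho^2\le0.1$.

Finally, by induction on $s$, the first $l$ moments of $m_s$ are the same in both instances. Apply Taylor's theorem with the derivative bound of Lemma~\ref{lem:smooth}(b) at $\sigma=S^{-1/2}$. The two laws at severity $s$ are then within total variation distance $2(s/\sqrt S)^l$. Averaging over $s$ gives at most $2(l/\sqrt S)^l\le2S^{-l/4}$ per annotated example. Summing over the examples proves (b). \qed

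\end{document}
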